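# A Critical Participation Rate for Client-Independent Stationary Bias in SCAFFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCAFFOLD stores one control vector per client to cancel the drift caused by heterogeneous data. When only a fraction $p$ of the clients joins each round, these controls are out of date. Does a long run give them time to catch up? We show that it need not. Near a manifold of minimizers, local steps move the model in the direction that increases the error of the stored controls. The controls keep up above a participation rate $p_c=\binom H2\gamma^2\delta^2$, where $\gamma$ is the step size, $H$ is the number of local steps, and $\delta$ measures how client gradients vary along the manifold. For overparameterized matrix factorization we prove that this threshold is sharp. Above it, the first-order stationary bias is $O(\gamma/S)$ for cohorts of size $S$. Below it, client drift returns. For every factorized model with a nondegenerate rank-one solution, we determine the client-independent bias exactly: it is $(1-p/p_c)_+$ times that of FedAvg, however small the gradient noise. A companion result, valid at fixed step size and for every cohort size, shows that the underlying linear instability is forced by continuous symmetries, including those of ReLU units and normalization layers.

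## 1 Introduction

In federated learning, clients take several gradient steps on their own objectives before a server averages their models. If the objectives differ, FedAvg settles at a distance of order $\gamma H$ from the minimizer. SCAFFOLD [2] was designed to remove this client drift. Each client stores an estimate of its own gradient and subtracts it from its local updates.

Stationary analyses describe what the correction leaves behind. Under strong convexity and full participation, the first-order drift disappears [3]. For a common objective, Tang and Peng [1] identify the leading bias that survives averaging over clients. It has order $\gamma^2$, and part of it is caused by the controls, which cancel at the server but still displace the local trajectories. They ask what happens under client subsampling, delayed control updates and nonlinear heterogeneity.

The question matters because deployed systems sample a small cohort from a large population. In that regime SCAFFOLD often does no better than FedAvg, and stale controls are the usual suspect [7, 8]. Staleness alone is not an explanation, however. If the model converges, every stored gradient eventually becomes accurate. A lasting failure requires something that keeps the model moving.

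We show that the controls themselves keep it moving. In an overparameterized model the minimizers form a manifold, and client gradients can vary along it although their average is zero. A stale control then pushes the model further from the point at which the control was recorded. When participation is low, this feedback outpaces the refresh of the controls.

For factorized models with a rank-one solution $x^\star$, the outcome has a closed form. Let $B^{\mathcal A}$ be the coefficient of $\gamma$ in the stationary bias of algorithm $\mathcal A$, in the limit of large cohorts, and let $\zeta^2=N^{-1}\sum_i\|\nabla f_i(x^\star)\|^2$. Then

$$
B^{\rm SCAFFOLD}=\Bigl(1-\frac p{p_c}\Bigr)_+B^{\rm FedAvg},
\qquad
p_c=\binom H2\frac{\gamma^2\zeta^2}{\|x^\star\|^2}.
\tag{1}
$$

The correction is complete above $p_c$ and disappears as $p/p_c\to0$. The threshold is set by gradient heterogeneity, the quantity that the controls are meant to neutralize. Since $p=S/N$, enlarging the population beyond $S/p_c$ at a fixed cohort size creates bias.

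Our contributions are:

- **A stationary expansion under client sampling.** It covers both algorithms and arbitrary smooth heterogeneous clients near a compact manifold of minimizers (Theorem 4.1).
- **A critical participation rate.** A spectral criterion determines whether the controls catch up (Theorem 4.2). It is sharp for matrix factorization (Corollary 4.3), and it leads to the exact law (1) (Theorem 4.4).
- **Robustness of the mechanism.** The loss of tracking also occurs with exact gradients and arbitrarily large cohorts (Proposition 4.5). The linear instability holds at fixed step size for general architectures with a continuous symmetry (Proposition 4.6).

**Significance and scope.** The client-independent bias in [1] is a second-order effect of gradient noise. The bias found here is of first order and can be as large as the drift that SCAFFOLD is supposed to remove. Convex analyses cannot detect it, because $p_c=0$ when all clients are convex. Our results are local to the manifold of minimizers, and the stationary lower bounds take the step size small relative to the cohort size. We report no experiments.

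## 2 Related work

**Stationary bias in federated optimization.** Mangold et al. [3, 4] treat SCAFFOLD and FedAvg as Markov chains and obtain first-order expansions. In particular, [4] gives the FedAvg drift coefficient at an isolated minimizer. Tang and Peng [1] resolve the next order for a common objective, and [5] studies long-run covariances and control gains in that setting. Table 1 compares the conclusions of [1, 3] with ours.

*Table 1. Client-independent stationary bias of SCAFFOLD.*

| Analysis | Objectives | Participation | Client-independent bias |
|---|---|---|---|
| Mangold et al. [3] | strongly convex | full | none at order $\gamma$ |
| Tang and Peng [1] | strongly convex, equal up to affine shifts | full | explicit, order $\gamma^2$ |
| Theorem 4.4 | heterogeneous, factorized | $p\ge p_c$ | none at order $\gamma$ |
| Theorem 4.4 | heterogeneous, factorized | $p<p_c$ | $\gamma(1-p/p_c)B^{\rm FedAvg}$ |

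**Guarantees and failures of control variates.** The nonconvex guarantee of [2] restricts the step per round to order $p^{2/3}$. Our transition occurs at order $p^{1/2}$, so the two results are consistent. Tovmasyan et al. [6] study worst-case finite-time rates under Hessian similarity, whereas we study the long-run behavior on a given problem. Khandelwal et al. [9] connect the weak performance of SCAFFOLD to the edge of stability. The mechanism below operates when the product of step size and curvature is arbitrarily small.

**Dynamics near manifolds of minimizers.** We use the gradient-flow projection of Falconer and Katzenberger [11, 12], which Li et al. [13] applied to SGD and Gu et al. [14] to Local SGD. The link between second-order terms of local training and the variance of client gradients appears in [10]. The symmetry identity in Proposition 4.6 is standard [15]. Our negative-moment argument adapts the average Lyapunov functions of stochastic persistence theory [16]. To our knowledge, the feedback through stale controls, its threshold and the law (1) are new.

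## 3 Setting and preliminaries

### 3.1 Objectives and stochastic-gradient model

Let $f=N^{-1}\sum_{i=1}^Nf_i$ on $\mathbb R^d$, and write $A_i=\nabla^2f_i$ and $A=\nabla^2f$. Let $\Gamma$ be a compact smooth submanifold without boundary, of dimension at least one, such that

$$
\nabla f(z)=0,\qquad A(z)\succeq0,\qquad \ker A(z)=T_z\Gamma\qquad(z\in\Gamma).
\tag{2}
$$

We write $P(z)$ for the orthogonal projector onto $T_z\Gamma$ and $A^\dagger$ for the pseudoinverse.

The function $f$ is fixed up to an additive constant. The $f_i$ are smooth on a fixed neighborhood of $\Gamma$, with derivatives of each order bounded uniformly in $i$ and $N$. They are otherwise arbitrary and need not be convex.

A gradient query returns $\nabla f_i(y)+\varepsilon$. The noise vectors are independent, centered and uniformly bounded. Each client's noise law is constant in time and has covariance at least $\sigma^2I$, where $\sigma>0$ is fixed but arbitrary.

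We use one external result. Under (2), the limit $\Pi(x)$ of the gradient flow of $f$ started at $x$ defines a smooth map from a neighborhood of $\Gamma$ onto $\Gamma$ [11]. It satisfies $\partial\Pi\,\nabla f=0$ on that neighborhood and $\partial\Pi=P$ on $\Gamma$; see also [13].

### 3.2 SCAFFOLD and matched FedAvg updates

The server holds $x$, client $i$ holds $c_i$, and $\bar c=N^{-1}\sum_ic_i$. Each round independently samples a uniform cohort $\mathcal S$ of size $S$. Starting from $\theta_{i,0}=x$, each sampled client takes $H\ge2$ steps

$$
\theta_{i,h+1}=\theta_{i,h}-\gamma\bigl(\nabla f_i(\theta_{i,h})+\varepsilon_{i,h+1}-c_i+\bar c\bigr).
$$

The round ends with

$$
x^+=\frac1S\sum_{i\in\mathcal S}\theta_{i,H},
\qquad
c_i^+=c_i-\bar c+\frac{x-\theta_{i,H}}{\gamma H}\quad(i\in\mathcal S).
\tag{3}
$$

The other controls are unchanged. This is Option II of [2] with unit server step, and for $S=N$ it is the recursion studied in [1]. Matched FedAvg keeps all controls at zero.

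### 3.3 Stationary mean bias

Our assumptions are local, so we localize the chain. Fix a sufficiently small tube $\mathcal K=\{x:\operatorname{dist}(x,\Gamma)\le r_0\}$, and project $x^+$ onto $\mathcal K$ if it leaves. Each refreshed control is an average of stochastic gradients, so for small $\gamma$ the controls remain in a fixed ball. The chain is therefore Feller on a compact set and has an invariant law.

In Theorems 4.1, 4.2 and 4.4 and Corollary 4.3, $\mathbb E$ may have either of two meanings:

1. expectation under any invariant law;
2. expectation averaged over the first $T\ge\gamma^{-3}$ rounds, from any $x_0\in\Gamma$ and zero controls.

By Lemma A.2, the projection acts in a given round with probability at most $Ke^{-\kappa/\gamma}$. In the second case, the chain thus agrees with the unmodified algorithm for exponentially many rounds with high probability.

Since the minimizer is not unique, we measure bias through quantities on which all points of $\Gamma$ agree, such as the error of a prediction. For a smooth $\psi$ vanishing on $\Gamma$, set

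$$
b^{\mathcal A}(\psi)=\mathbb E[\psi(x)].
$$

### 3.4 Control error and coefficient notation

Equip $\mathcal H=(\mathbb R^d)^N$ with the inner product $N^{-1}\sum_i\langle a_i,b_i\rangle$. Put $z=\Pi(x)$ and $g(z)=(\nabla f_i(z))_i$, the vector of ideal controls. For SCAFFOLD, define the memory $q$ and the *systematic control error* $e$ by

$$
q^+=(1-p)q+p\,g(z),\qquad e=g(z)-q,\qquad p=S/N.
\tag{4}
$$

In the stationary case the recursion runs from the infinite past. Otherwise $q$ starts at the initial controls. For FedAvg, set $q=0$. Lemma A.3 shows that $q$ represents the actual controls in averages over clients, and that their mean squared error is at least $\mathbb E\|e\|^2-O(\sqrt\gamma)$.

Define

$$
u=\frac1N\sum_iA_i(z)e_i,
\qquad
D(z)=\frac1N\sum_iP(z)A_i(z)^2P(z),
\qquad
\nu=\binom H2\frac{\gamma^2}{p}.
\tag{5}
$$

Eigenvalues of $D(z)$ always refer to its restriction to $T_z\Gamma$. Let $\delta^2$ be the largest of them over $z\in\Gamma$, and let $p_c=\binom H2\gamma^2\delta^2$. Thus $\nu\delta^2=p_c/p$. Finally, fix a bound $\beta>0$ on the norm of the second derivative of $g$ along unit-speed geodesics of $\Gamma$.

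We hold $H$ and $\nu$ fixed, so that $1/N\le p\asymp\gamma^2$. Positive constants $K,\kappa,\gamma_0,S_0$ and those in $O(\cdot)$ may depend on the fixed data above, on $\psi$, and on any stated spectral margin. They do not depend on $N$, $S$, $\gamma$, or the choice of $\mathbb E$.

## 4 Main results

Proofs are given in Appendices A–C.

### 4.1 The first-order bias under client sampling

**Theorem 4.1 (Stationary mean-bias expansion).** For both algorithms, every cohort size and $\gamma\le\gamma_0$,

$$
b^{\mathcal A}(\psi)=\frac{\gamma(H-1)}2\,\mathbb E\bigl\langle\nabla\psi(z),A(z)^\dagger u\bigr\rangle
+O\Bigl(\frac\gamma S+\gamma^{3/2}\Bigr).
\tag{6}
$$

The first term carries no factor $1/S$. For FedAvg, $e=g(z)$ and this term is the usual client drift. For SCAFFOLD, its size depends on how well the controls track $g(z)$.

### 4.2 A critical participation rate

**Theorem 4.2 (Tracking and loss of tracking).** Consider SCAFFOLD and fix a margin $\lambda>0$.

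**(a)** Suppose all eigenvalues of $\nu D(z)$ are at most $1-\lambda$ on $\Gamma$. Then, for every $S$ and $\gamma\le\gamma_0$,

$$
\mathbb E\|e\|^2\le K\Bigl(\frac1S+\sqrt\gamma\Bigr),
\qquad
|b^{\rm SCAFFOLD}(\psi)|\le K\Bigl(\frac\gamma S+\gamma^{3/2}\Bigr).
$$

**(b)** Suppose that, at every $z\in\Gamma$, $\nu D(z)$ has an eigenvalue at least $1+\lambda$ and none in $(1-\lambda,1+\lambda)$. Then, for $S\ge S_0$ and $\gamma\le\gamma_0(S)$,

$$
\mathbb E\|e\|^2\ge\frac\kappa{\log S}.
$$

**(c)** Suppose all eigenvalues of $\nu D(z)$ are at least $1+\lambda$ on $\Gamma$. Then there is $\alpha>0$ such that, for $S\ge S_0$ and $\gamma\le\gamma_0(S)$,

$$
\mathbb E\|e\|\ge\frac\lambda{\nu\beta}-KS^{-\alpha}.
$$

The leading term in (c) depends on neither the cohort size nor the noise level.

Suppose $\Gamma$ is an orbit of a group of orthogonal symmetries shared by the clients. Then the spectrum of $D(z)$ is constant on $\Gamma$. Part (a) covers every ratio $p/p_c>1$, and part (b) covers all but finitely many ratios $p/p_c<1$. The next result transfers this dichotomy to the bias of a standard model.

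**Corollary 4.3 (Matrix factorization).** Let $f_i(U)=\frac14\|UU^\top-M_i\|_F^2$ for $U\in\mathbb R^{n\times k}$, $k>n$, with uniformly bounded symmetric $M_i$. Fix

$$
M=\frac1N\sum_iM_i\succ0,\qquad Z=\frac1N\sum_i(M_i-M)^2\ne0,
$$

and take $\Gamma=\{U:UU^\top=M\}$. Then $p_c=\binom H2\gamma^2\lambda_{\max}(Z)$. For $S\ge S_0$ and $\gamma\le\gamma_0(S)$, the SCAFFOLD bias $b=\mathbb E[UU^\top]-M$ satisfies:

- $\|b\|\le K\gamma/S$ if $p>p_c$;
- $\|b\|\ge\kappa\gamma/\log S$ if $p<p_c$, apart from at most $nk$ values of $p/p_c$;
- $\|b\|\ge\kappa\gamma$ if $p<\binom H2\gamma^2\lambda_{\min}(Z)$.

If $Z$ is a multiple of the identity, the last bound holds for every $p<p_c$.

The clients in this example differ only by terms that are affine in the predictor $UU^\top$. By contrast, shifts that are affine in the parameter are absorbed exactly by the controls [1].

### 4.3 The exact bias below the threshold

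**Theorem 4.4 (Matched SCAFFOLD–FedAvg law).** Let $f_i(U)=\ell_i(UU^\top)$ for $U\in\mathbb R^{n\times k}$, $k\ge2$, with arbitrary smooth losses $\ell_i$. Suppose the assumptions of Section 3 hold with $\Gamma=\{wv^\top:\|v\|=1\}$ for some $w\ne0$. Fix $\zeta=\|g(z)\|>0$, which is constant on $\Gamma$. Then

$$
p_c=\binom H2\frac{\gamma^2\zeta^2}{\|w\|^2}.
$$

Let $b^{\mathcal A}=\mathbb E[UU^\top]-ww^\top$. At any $U\in\Gamma$, define

$$
V=\frac{H-1}{2N}A^\dagger\sum_iA_i\nabla f_i(U),\qquad B^{\rm FedAvg}=VU^\top+UV^\top.
$$

The matrix $B^{\rm FedAvg}$ does not depend on the choice of $U$. There is $\alpha>0$ such that, for $S\ge S_0$ and $\gamma\le\gamma_0(S)$,

$$
\boxed{\;
\frac{b^{\rm FedAvg}}\gamma=B^{\rm FedAvg}+O(S^{-1}),
\qquad
\frac{b^{\rm SCAFFOLD}}\gamma=\Bigl(1-\frac p{p_c}\Bigr)_+B^{\rm FedAvg}+O(S^{-\alpha}).\;}
$$

One example is federated PCA with weight decay, $f_i=\frac14\|UU^\top-M_i\|_F^2+\frac\eta2\|U\|_F^2$, with $\eta$ strictly between the two largest eigenvalues of the average of the $M_i$.

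### 4.4 Exact gradients, large cohorts and general architectures

Gradient noise enters the lower bounds only to prevent the chain from resting on an unstable equilibrium. Slightly stale initial controls serve the same purpose, and then no relation between $S$ and $\gamma$ is needed.

**Proposition 4.5 (Arbitrary joint limits).** Assume the spectral condition of Theorem 4.2(c), and allow the gradient noise to be zero. Start from $x_0\in\Gamma$ with $c_i=\nabla f_i(z')$, where $z'\in\Gamma\setminus\{x_0\}$ is fixed and sufficiently close to $x_0$. Fix $L\ge1$ and put $T=\lceil L/p\rceil$. Along any joint limit $\gamma\to0$, $S\to\infty$,

$$
\liminf\frac1T\sum_{t<T}\mathsf E\|e_t\|\ge\frac\lambda{\nu\beta}-\frac KL.
$$

Here $\mathsf E$ is ordinary expectation, and $K$ may depend on $\|x_0-z'\|$ but not on $L$.

The last result requires neither a compact manifold nor a limit.

**Proposition 4.6 (Instability at a fixed step size).** Let $\nabla f(x^\star)=0$, and suppose the $f_i$ are $C^2$ near $x^\star$. Assume $\|A_i\|\le L_0$ at $x^\star$ and $\gamma HL_0\le1/2$, and set $\Phi_i=H^{-1}\sum_{h=0}^{H-1}(I-\gamma A_i)^h$. For a unit vector $v\in\ker A$, define

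$$
p(v):=\gamma H\,\frac{\sum_iv^\top A_i\Phi_i^{-1}v}{\sum_iv^\top\Phi_i^{-1}v}
=\bigl(1+O(\gamma HL_0)\bigr)\binom H2\frac{\gamma^2}N\sum_i\|A_iv\|^2,
\tag{7}
$$

where the implied constant is absolute. Linearize noiseless SCAFFOLD at $x=x^\star$, $c_i=\nabla f_i(x^\star)$. For every $S,N$ with $S/N<p(v)$, its mean update matrix has a real eigenvalue greater than one.

Suppose further that every $f_i$ is invariant under $x\mapsto e^{tG}x$ and that $Gx^\star\ne0$. Then $v=Gx^\star/\|Gx^\star\|$ lies in $\ker A$, and

$$
\frac1N\sum_i\|A_iv\|^2=\frac{N^{-1}\sum_i\|G^\top\nabla f_i(x^\star)\|^2}{\|Gx^\star\|^2}.
\tag{8}
$$

For the rescaling symmetry of a ReLU unit, or the scale invariance of a normalized layer, $G$ is diagonal with entries $\pm1$ on one block of weights and zero elsewhere. Expression (8) is then the gradient heterogeneity of that block divided by its squared norm. Any disagreement among the clients on that block makes the threshold positive.

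## 5 Why stale controls sustain client drift

This section describes the mechanism. The proofs work directly with the discrete chain.

### 5.1 Controls cancel from the server mean only at first order

A uniformly sampled correction $\bar c-c_i$ has mean zero. It nevertheless displaces client $i$, whose Hessian converts that displacement into a change of gradient. The mean server increment is approximately

$$
-\gamma H\nabla f(x)+\binom H2\gamma^2\,\frac1N\sum_iA_ie_i.
$$

Normal to $\Gamma$, the two terms balance and produce the bias (6). Along $\Gamma$, nothing opposes the second term.

### 5.2 The model ascends the error that the controls descend

Let $\mathcal E(z,q)=\frac12\|g(z)-q\|^2$. Its gradient along $\Gamma$ is $Pu$. With time measured in units of $1/p$ rounds, the leading dynamics are

$$
\dot z=+\nu\,\nabla_\Gamma\mathcal E,\qquad \dot q=-\nabla_q\mathcal E.
\tag{9}
$$

This is gradient descent–ascent on the control error. Refreshing the controls reduces the error at rate one. Motion of the model increases it at a rate of up to $\nu\delta^2=p_c/p$.

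If all clients are convex, then $\ker A\subset\ker A_i$ for every $i$, so $D=0$. If $H=1$, then $\nu=0$. The feedback therefore needs both nonconvex clients and local steps.

### 5.3 Persistent motion leaves a fixed share of the drift uncorrected

In Theorem 4.4, the model is described by a unit vector $v$, and the controls by its moving average $\bar v$. Identify a plane containing them with $\mathbb C$. For $p<p_c$, the system (9) has the rotating solution

$$
v=e^{\mathrm i\Omega t},\qquad \bar v=\frac v{1+\mathrm i\Omega},\qquad \Omega^2=\frac{p_c}p-1.
$$

Only the component of $\bar v$ along $v$ corrects the predictor. That component equals $p/p_c$, which gives (1).

## 6 Conclusion and future directions

Stale controls can be a permanent feature of SCAFFOLD. Below a critical participation rate, the model moves along the manifold of minimizers faster than the controls can follow, and first-order client drift returns. In factorized models, the threshold is set by the disagreement among clients, and for rank-one solutions the surviving share of the drift is exactly $(1-p/p_c)_+$.

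Several questions remain open:

- **Mixed spectra.** Can the logarithm and the excluded ratios in Theorem 4.2(b) be removed?
- **Uniformity in the cohort size.** Do the stationary lower bounds hold with $\gamma_0$ independent of $S$?
- **Noncompact symmetries.** Does the instability in Proposition 4.6 drive networks to the edge of stability studied in [9]?

## Appendix A. Common estimates and the bias expansion

We write $\mathsf E$ for expectation at a fixed round and $\mathsf E_t$ for expectation given the past. Throughout, the chain is either stationary or starts on $\Gamma$ with $c=q\in\{0\}\cup g(\Gamma)$. In both cases $q$ lies in the convex hull of $\{0\}\cup g(\Gamma)$. Hence $q$ and $e$ are bounded, and $\sum_iq_i=\sum_ie_i=0$.

Let $\rho=\operatorname{dist}(x,\Gamma)^2$, and let $\Delta$ be the server increment before projection. By (2), we may choose $r_0$ so that, on the tube of radius $2r_0$, both $\rho$ and $\Pi$ are smooth and

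$$
\|\nabla\rho\|=2\sqrt\rho,\qquad
\langle\nabla\rho,\nabla f\rangle\ge\kappa\rho,\qquad
\|x-z\|+\|\nabla f(x)\|\le K\sqrt\rho.
\tag{10}
$$

### A.1 One round

**Lemma A.1.** We have $\|\Delta\|\le K\gamma$ and

$$
\mathsf E_t\Delta=-\gamma H\nabla f(x)+\frac{p\nu}N\sum_iA_i(x)\bigl(\nabla f_i(x)-c_i+\bar c\bigr)+O(\gamma^3).
\tag{11}
$$

The matrix $\Sigma:=\frac S{2p}\operatorname{Cov}_t(\Delta)$ satisfies $\kappa I\preceq\Sigma\preceq KI$. Only the lower bound uses $\sigma>0$.

*Proof.* Assign to every client the trajectory it would run if sampled, and let $G_i$ be the average of its $H$ stochastic gradients. Given the past, the $G_i$ are bounded, mutually independent and independent of $\mathcal S$. Moreover,

$$
\Delta=-\frac{\gamma H}S\sum_{i\in\mathcal S}(G_i-c_i+\bar c),
$$

and SCAFFOLD sets $c_i^+=G_i$ for $i\in\mathcal S$. Unrolling the local steps gives

$$
\theta_{i,h}-x=-\gamma h\bigl(\nabla f_i(x)-c_i+\bar c\bigr)-\gamma\sum_{j\le h}\varepsilon_{i,j}+O(\gamma^2).
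$$

Taylor's theorem then yields

$$
\mathsf E_tG_i=\nabla f_i(x)-\tfrac{\gamma(H-1)}2A_i(x)\bigl(\nabla f_i(x)-c_i+\bar c\bigr)+O(\gamma^2).
$$

Averaging over the cohort proves (11), since $p\nu=\binom H2\gamma^2$.

The mean of $S$ bounded terms sampled without replacement has variance $O(1/S)$, and so does the mean of $S$ independent bounded terms. The law of total covariance gives the upper bound on $\Sigma$. Finally, $G_i=\nabla f_i(x)+H^{-1}\sum_j\varepsilon_{i,j}+O(\gamma)$, so $\operatorname{Cov}_t(G_i)\succeq(\sigma^2/H-K\gamma)I$. Conditioning on $\mathcal S$ gives the lower bound. ∎

### A.2 Distance to the manifold

**Lemma A.2.** In every round, $\mathsf E\rho\le K(\gamma/S+\gamma^2)$, and the projection acts with probability at most $Ke^{-\kappa/\gamma}$.

*Proof.* Projection does not increase $\rho$, so

$$
\rho^+-\rho\le X:=\langle\nabla\rho,\Delta\rangle+K\|\Delta\|^2.
$$

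Lemma A.1 gives $\mathsf E_t\|\Delta\|^2\le K(\gamma^2/S+\gamma^2\rho+\gamma^4)$. Using (10) and applying Young's inequality to $\gamma^2\sqrt\rho$, we obtain

$$
\mathsf E_tX\le-\kappa\gamma\rho+K(\gamma^2/S+\gamma^3).
$$

The first claim follows by stationarity, or by induction from $\rho_0=0$.

Also $|X|/\gamma\le K(\sqrt\rho+\gamma)$. For a small fixed $a>0$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ therefore gives $\mathsf E_te^{aX/\gamma}\le1-\kappa\rho+K\gamma$. Separating the cases where $\rho/\gamma$ is above or below a large constant, we get

$$
\mathsf E_te^{a\rho^+/\gamma}\le(1-\gamma)e^{a\rho/\gamma}+K\gamma.
$$

Thus $\mathsf Ee^{a\rho/\gamma}\le K$. The projection can act only if $\rho\ge r_0^2/2$, and Markov's inequality completes the proof. ∎

### A.3 Averaging the stale controls

**Lemma A.3.** Let $W_i(y)$ be deterministic smooth matrix fields whose derivatives of each order are bounded uniformly in $i,N$. In every round,

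$$
\mathsf E\sup_{y\in\mathcal K}\Bigl\|\frac1N\sum_iW_i(y)(c_i-q_i)\Bigr\|^2\le K\gamma.
\tag{12}
$$

Consequently,

$$
\mathsf E_t\Delta=-\gamma H\nabla f(x)+p(\nu u+R),\qquad \mathsf E\|R\|\le K\sqrt\gamma,
\tag{13}
$$

and $\mathsf E\|g(z)-c\|^2\ge\mathsf E\|e\|^2-K\sqrt\gamma$.

*Proof.* For FedAvg, $c=q=0$ and (12) is trivial. For SCAFFOLD, fix $y$ and call the average in (12) $Y$. Since $\mathsf E_tc_i^+=(1-p)c_i+p\,\mathsf E_tG_i$, the recursion (4) gives

$$
\mathsf E_tY^+=(1-p)Y+p\,O(\sqrt\rho+\gamma).
$$

The random part of $Y^+$ is $N^{-1}\sum_{i\in\mathcal S}W_i(y)(G_i-c_i)$, whose conditional variance is at most $KS/N^2=Kp/N$. By convexity,

$$
\mathsf E\|Y^+\|^2\le(1-p)\mathsf E\|Y\|^2+Kp\,(\mathsf E\rho+\gamma^2+1/N).
$$

Hence $\mathsf E\|Y(y)\|^2\le K\gamma$. The same bound holds for every derivative of $Y$ in $y$ of order at most $d$. Sobolev's inequality bounds $\sup_{\mathcal K}\|Y\|^2$ by a constant times the sum of the squared $L^2$ norms of these derivatives on the tube of radius $2r_0$. This proves (12).

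Since $\bar c=N^{-1}\sum_i(c_i-q_i)$, the client average in (11) equals

$$
\frac1N\sum_iA_i(x)\bigl(\nabla f_i(x)-q_i\bigr)-\frac1N\sum_i\bigl(A_i(x)-A(x)\bigr)(c_i-q_i).
$$

The first term is $u+O(\sqrt\rho)$, and (12) controls the second. This proves (13).

Finally, $\|g(z)-c\|^2\ge\|e\|^2-2\langle e,c-q\rangle$ and $|\langle e,c-q\rangle|\le2\sup_{y\in\Gamma}|\langle g(y),c-q\rangle|$. Apply (12) with $W_i=\nabla f_i^\top$. ∎

### A.4 Stationary balance along the manifold

Extend a smooth function $\varphi(z,q)$ to the tube by $\varphi(\Pi(x),q)$. Let $\|\varphi\|_3$ bound this extension and its derivatives up to order three, for $q$ in the convex hull above. Derivatives in $q$ use the norm of $\mathcal H$. Put $m=Pu$ and define, with all derivatives evaluated at $(z,q)$,

$$
\mathcal L_0\varphi=\nu\langle\nabla_x\varphi,m\rangle+\langle\nabla_q\varphi,e\rangle,
\qquad
\mathcal L\varphi=\mathcal L_0\varphi+\frac1S\langle\nabla_x^2\varphi,\Sigma\rangle.
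$$

The matrix $\Sigma$ depends on the full state. We use only its bounds from Lemma A.1.

**Lemma A.4.** For SCAFFOLD, in every round,

$$
\bigl|p^{-1}\mathsf E[\varphi^+-\varphi]-\mathsf E\mathcal L\varphi\bigr|\le K\|\varphi\|_3\sqrt\gamma.
\tag{14}
$$

Under either meaning of $\mathbb E$,

$$
|\mathbb E\mathcal L\varphi|\le K\|\varphi\|_3\sqrt\gamma.
\tag{15}
$$

*Proof.* By Lemma A.2, the projection contributes an exponentially small error. We have $\Delta=O(\gamma)$ and $q^+-q=pe=O(\gamma^2)$. Taylor's theorem at $(x,q)$ therefore gives the conditional mean increment

$$
\langle\nabla_x\varphi,\mathsf E_t\Delta\rangle+p\langle\nabla_q\varphi,e\rangle
+\tfrac12\langle\nabla_x^2\varphi,\mathsf E_t\Delta\Delta^\top\rangle+O(\|\varphi\|_3\gamma^3).
$$

Insert (13). The term containing $\nabla f(x)$ vanishes exactly, because $\partial\Pi\,\nabla f=0$. Also,

$$
\mathsf E_t\Delta\Delta^\top=\frac{2p}S\Sigma+O(\gamma^2\rho+\gamma^4).
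$$

Moving the remaining derivatives from $x$ to $z$ costs $O(\|\varphi\|_3\,p\sqrt\rho)$. At $z$, the vector $\nabla_x\varphi$ is tangent, so $u$ can be replaced by $m$. Lemma A.2 now gives (14).

Under an invariant law, the increment has mean zero. In a time average it telescopes, and contributes at most $2\|\varphi\|_3/(pT)\le K\|\varphi\|_3\gamma$. This proves (15). ∎

### A.5 Proof of Theorem 4.1

Let $\chi(x)=\langle A(z)^\dagger\nabla\psi(z),x-z\rangle$. On $\Gamma$, the vector $\nabla\psi$ is normal and $\nabla\chi=A^\dagger\nabla\psi$. Since $\nabla f(x)=A(z)(x-z)+O(\rho)$,

$$
\langle\nabla\chi(x),\nabla f(x)\rangle=\langle\nabla\psi(z),x-z\rangle+O(\rho)=\psi(x)+O(\rho).
$$

Expand $\chi(x^+)-\chi(x)$ and use (13), Lemma A.2 and the bound on $\mathsf E_t\|\Delta\|^2$. This gives

$$
\mathbb E[\chi^+-\chi]=-\gamma H\,\mathbb E\psi+p\nu\,\mathbb E\langle A^\dagger\nabla\psi,u\rangle+O(\gamma^2/S+\gamma^{5/2}).
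$$

The left side is zero or $O(\gamma^3)$. Dividing by $\gamma H$ proves (6). ∎

## Appendix B. The threshold and the exact coefficient

### B.1 Identities for the control error

Define $J(z):\mathbb R^d\to\mathcal H$ by $Jv=(A_iPv)_i$. Then $J^*J=D$ and $m=J^*e=\nabla_\Gamma\mathcal E$. In particular, $\|m\|\le K\|e\|$. Direct differentiation gives

$$
\mathcal L_0e=(\nu JJ^*-I)e,\qquad
\mathcal L_0m=(\nu D-I)m+O(\|e\|\|m\|),\qquad
\partial_xm=D+O(\|e\|),
\tag{16}
$$

and

$$
\mathcal L\mathcal E=\nu\|m\|^2-\|e\|^2+O(1/S).
\tag{17}
$$

Let $\hat m=m/\|m\|$, with any measurable choice of unit tangent vector when $m=0$. The derivative of $m$ in $q$ along $e$ is $-m$. Therefore

$$
\mathcal L_0\tfrac12\|m\|^2=\Lambda\|m\|^2,
\qquad
\Lambda:=\nu\operatorname{Hess}_\Gamma\mathcal E[\hat m,\hat m]-1.
\tag{18}
$$

Differentiating $\mathcal E$ twice along a geodesic shows that $|\Lambda|\le K$ and

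$$
\Lambda\ge\nu\,\hat m^\top D\hat m-1-\nu\beta\|e\|.
\tag{19}
$$

Every test function in Sections B.2 and B.4 has $\|\varphi\|_3\le KS^3$. Wherever a statement requires $\gamma\le\gamma_0(S)$, we take $\gamma\le\min(\gamma_0,S^{-8})$. The right side of (15) is then at most $K/S$.

### B.2 Proof of Theorem 4.2

*Part (a).* The hypothesis gives $\nu\|m\|^2\le(1-\lambda)\|e\|^2$. Equations (15) and (17) yield the bound on $\mathbb E\|e\|^2$.

The integrand in (6) is $\langle y(z),e\rangle$, where $y_i=A_iA^\dagger\nabla\psi$. Take $\varphi=\langle(I-\nu JJ^*)^{-1}y,e\rangle$. The inverse has norm at most $1/\lambda$, so $\|\varphi\|_3\le K$. By (16),

$$
\mathcal L\varphi=-\langle y,e\rangle+O(\|e\|^2+1/S).
$$

Thus $\mathbb E\langle y,e\rangle=O(1/S+\sqrt\gamma)$, and Theorem 4.1 gives the bound on the bias.

*Part (b).* Let $P_+(z)$ be the spectral projector of $\nu D(z)$ for eigenvalues above one, and let $P_-=P-P_+$. The spectral gap makes both projectors smooth, with bounded derivatives. Set

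$$
Q=P_+-\kappa_1P_-,\qquad h=m^\top Qm.
$$

Since $P_+\ne0$ and $\kappa I\preceq\Sigma\preceq KI$, we can fix $\kappa_1\in(0,1]$ so that $\operatorname{tr}(DQD\Sigma)\ge\kappa$. By (16),

$$
\mathcal L_0h\ge(2\kappa_1\lambda-K\|e\|)\|m\|^2,
\qquad
\langle\nabla_x^2h,\Sigma\rangle=2\operatorname{tr}(DQD\Sigma)+O(\|e\|).
$$

Hence, for some fixed $r_1>0$,

$$
\mathcal Lh\ge\kappa(\|m\|^2+1/S)\qquad\text{whenever }\|e\|\le r_1.
$$

We also have $|h|\le\|m\|^2$ and $\|\nabla_xh\|\le K\|m\|$.

Let $F(s)=\operatorname{arsinh}(Ss/K_1)$. Then

$$
\frac1{|s|+K_1/S}\le F'(s)\le\frac S{K_1},\qquad |F''|\le\frac S{K_1}F'.
$$

For a sufficiently large constant $K_1$, and whenever $\|e\|\le r_1$,

$$
\mathcal LF(h)\ge F'(h)\Bigl[\kappa\Bigl(\|m\|^2+\frac1S\Bigr)-\frac K{K_1}\|m\|^2\Bigr]\ge\kappa'>0.
$$

Let $\vartheta\in[0,1]$ be a smooth function of $\|e\|^2$ that equals one for $\|e\|\le r_1/2$ and zero for $\|e\|\ge r_1$. The product rule gives

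$$
\mathcal L(\vartheta F(h))=\vartheta\,\mathcal LF(h)+F(h)\,\mathcal L\vartheta+\frac2SF'(h)\,\nabla_x\vartheta^\top\Sigma\nabla_xh.
$$

The last two terms are $O(\log S)$ and vanish when $\|e\|\le r_1/2$. Therefore, at every state,

$$
\mathcal L(\vartheta F(h))\ge\kappa'-K\log S\cdot\mathbf 1\{\|e\|>r_1/2\}.
$$

For large $S$, (15) implies $\mathbb E\mathbf 1\{\|e\|>r_1/2\}\ge\kappa/\log S$. This proves (b).

*Part (c).* We prove the stronger statement

$$
\mathbb E\Lambda=O(S^{-\alpha}).
\tag{20}
$$

Together with (19), which gives $\Lambda\ge\lambda-\nu\beta\|e\|$, it implies (c).

The first step shows that $m$ is rarely small. Put $R_1=\|m\|^2+K_1/S$ and $\omega=\|m\|^2/R_1$, where $K_1\ge1$. Then $1/(SR_1)=(1-\omega)/K_1$. By (16) and the lower bound on $\Sigma$,

$$
\langle\nabla_x^2\|m\|^2,\Sigma\rangle\ge\kappa-K\|e\|.
$$

Using (18) and (19), we obtain

$$
\mathcal L\tfrac12\log R_1\ge\lambda\omega+\frac{\kappa(1-\omega)}{K_1}-\frac{K\omega}{K_1}-K\|e\|.
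$$

Fix $K_1$ large enough that the right side is at least $2\kappa_2-K\|e\|$ for some $\kappa_2>0$.

Set $\Psi=\frac12\log R_1-K_2\mathcal E$. By (17), the second term contributes $K_2\|e\|^2-K_2\nu\|m\|^2-O(K_2/S)$. Choosing first $K_2$ and then $S_0$ large gives

$$
\mathcal L\Psi\ge\kappa_2-K\|m\|^2,\qquad \|\nabla_x\Psi\|^2\le KS.
$$

For a small fixed $s\in(0,1]$, the chain rule now yields

$$
\mathcal Le^{-s\Psi}\le-s\,e^{-s\Psi}\bigl(\kappa_2/2-K\|m\|^2\bigr).
$$

The function $e^{-s\Psi}$ is within constant factors of $R_1^{-s/2}$, and $\|m\|^2R_1^{-s/2}\le K$. Thus (15) gives

$$
\mathbb ER_1^{-s/2}\le K.
\tag{21}
$$

For the second step, put $R_2=\|m\|^2+S^{-1/2}$, so that $R_2\ge R_1$ for large $S$. By (18),

$$
\mathcal L\tfrac12\log R_2=\Lambda\Bigl(1-\frac{S^{-1/2}}{R_2}\Bigr)+O(S^{-1/2}).
$$

Since $y\le y^{s/2}$ on $[0,1]$, (21) implies $\mathbb E[S^{-1/2}/R_2]\le KS^{-s/4}$. Applying (15) and using $|\Lambda|\le K$ proves (20) with $\alpha=s/4$. ∎

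### B.3 Proof of Corollary 4.3

Put $R_i=M-M_i$. At $U\in\Gamma$,

$$
\nabla f_i(U)=R_iU,\qquad AV=(VU^\top+UV^\top)U,\qquad A_iV=AV+R_iV.
$$

The matrix $U$ has full row rank, so $\Gamma$ is a compact manifold satisfying (2). It is a single orbit of right multiplication by $O(k)$.

For tangent $V$, we have $\langle V,DV\rangle=\operatorname{tr}(V^\top ZV)$. Since $k>n$, there is a unit vector $v$ with $Uv=0$, and $yv^\top$ is tangent for every $y\in\mathbb R^n$. The extreme eigenvalues of $D$ are therefore those of $Z$. This identifies $p_c$, and Theorem 4.2(a) gives the upper bound.

For the lower bounds, take $\psi=\langle UU^\top-M,M\rangle$. On $\Gamma$, $\nabla\psi=2MU=AU$. The vector $U$ is normal because $\|U\|_F$ is constant on $\Gamma$, so $A^\dagger\nabla\psi=U$. Since $\sum_ie_i=0$,

$$
\langle U,u\rangle=\frac1N\sum_i\langle AU+R_iU,e_i\rangle=\langle g,e\rangle=\|e\|^2+\langle q,e\rangle.
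$$

The identity $\|q^+\|^2-\|q\|^2=2p\langle q,e\rangle+p^2\|e\|^2$ gives $\mathbb E\langle q,e\rangle=O(\gamma)$. Theorem 4.1 thus becomes

$$
\langle b,M\rangle=\frac{\gamma(H-1)}2\,\mathbb E\|e\|^2+O\Bigl(\frac\gamma S+\gamma^{3/2}\Bigr).
$$

If $p<p_c$, Theorem 4.2(b) applies unless $1/\nu$ is one of the at most $nk$ eigenvalues of $D$. If $\nu\lambda_{\min}(Z)>1$, Theorem 4.2(c) applies. In each case the first term dominates for large $S$. ∎

### B.4 Proof of Theorem 4.4

At $z=wv^\top$, we have $\nabla f_i(z)=a_iv^\top$ with $a_i=2\nabla\ell_i(ww^\top)w$. Differentiating along $\Gamma$ shows that $D=(\zeta^2/\|w\|^2)P$, which identifies $p_c$.

The memory has the form $q_i=a_i\bar v^\top$ with $\|\bar v\|\le1$. Set $\mu=\langle v,\bar v\rangle$. Then $\mathcal E=\frac12\zeta^2\|v-\bar v\|^2$. Along a unit-speed geodesic, $\ddot v=-v/\|w\|^2$. Consequently,

$$
\Lambda=\frac{p_c}p\,\mu-1,
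\qquad
\|e\|^2-\nu\|m\|^2=\zeta^2\Bigl[(1-\mu)^2+\Bigl(1-\frac{p_c}p\Bigr)\|\bar v-\mu v\|^2\Bigr].
$$

If $p<p_c$, the first identity and (20) give $\mathbb E\mu=p/p_c+O(S^{-\alpha})$. If $p\ge p_c$, the second identity, (15) and (17) give $\mathbb E(1-\mu)^2\le K/S$. In both cases, for some $\alpha\in(0,1/2]$,

$$
\mathbb E(1-\mu)=(1-p/p_c)_++O(S^{-\alpha}).
\tag{22}
$$

Let $\psi$ be an entry of $UU^\top-ww^\top$. With derivatives evaluated at $wv^\top$, consider

$$
(v,v')\longmapsto\frac{H-1}{2N}\Bigl\langle\nabla\psi,\;A^\dagger\sum_iA_i[a_iv'^\top]\Bigr\rangle.
$$

This function is linear in $v'$. It is unchanged when the same orthogonal map is applied to $v$ and $v'$, because $\psi$ and all $f_i$ are invariant. The map $2vv^\top-I$ fixes $v$ and negates $v^\perp$, so the function vanishes for $v'\perp v$. It is therefore a constant multiple of $\langle v,v'\rangle$. Setting $v'=v$ identifies the constant as the corresponding entry of $B^{\rm FedAvg}$.

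In (6), $v'=v$ for FedAvg and $v'=v-\bar v$ for SCAFFOLD. The leading terms are thus $\gamma B^{\rm FedAvg}$ and $\gamma\,\mathbb E(1-\mu)B^{\rm FedAvg}$, respectively. Equation (22) completes the proof. ∎

## Appendix C. Joint limits and fixed-step instability

### C.1 Proof of Proposition 4.5

Initially, $m_0=D(x_0)(x_0-z')+O(\|x_0-z'\|^2)$. The vector $x_0-z'$ is tangent up to second order, so $\|m_0\|\ge\kappa$.

Fix a small $\eta>0$, and let $\varphi=\frac12\log(\|m\|^2+\eta^2)$ and $\omega=\|m\|^2/(\|m\|^2+\eta^2)$. Equation (14) does not use the lower bound on $\Sigma$. Together with (18), it gives, uniformly in $t$ and along any joint limit,

$$
\mathsf E[\varphi_{t+1}-\varphi_t]=p\bigl(\mathsf E[\Lambda_t\omega_t]+o(1)\bigr).
\tag{23}
$$

Since $\varphi_0\ge-K$ and $|\Lambda|\le K$, we have $\mathsf E\varphi_t\ge-KL-o(1)$ for $t\le T$. Since $\varphi\le K$, Markov's inequality gives

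$$
\mathsf E(1-\omega_t)\le\eta+\Pr(\|m_t\|^2\le\eta)\le\eta+\fr{KL}{\log(1/\eta)}+o(1).
$$

Summing (23) therefore yields

$$
\limsup\frac1T\sum_{t<T}\mathsf E\Lambda_t\le\frac KL+K\eta+\frac{KL}{\log(1/\eta)}.
$$

Let $\eta\to0$ and apply (19). ∎

### C.2 Proof of Proposition 4.6

Put $\tau=\gamma H$. Let $x$ and $c_i$ now denote deviations from the fixed point, and set $r_i=A_ix-c_i+\bar c$. The linearized local displacement is $-\tau\Phi_ir_i$. The mean update is therefore

$$
x^+=x-\frac\tau N\sum_i\Phi_ir_i,\qquad c_i^+=c_i+p(\Phi_ir_i-\bar c).
$$

Each $\Phi_i$ is positive definite and commutes with $A_i$. For $s\ge0$, define the symmetric matrix

$$
\mathsf F(s)=\frac1N\sum_i(sI+\Phi_i)^{-1}(\tau A_i\Phi_i+psI).
$$

It satisfies

$$
\mathsf F(0)=\tau A,\qquad
\mathsf F'(0)=\frac1N\sum_i(pI-\tau A_i)\Phi_i^{-1},\qquad
\lim_{s\to\infty}\mathsf F(s)=pI.
$$

If $p<p(v)$, then $v^\top\mathsf F(s)v<0$ for small $s>0$. By continuity of the smallest eigenvalue, there are $s>0$ and $x\ne0$ with $\mathsf F(s)x=0$. Define

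$$
r_i=s(sI+\Phi_i)^{-1}\Bigl(A_i-\frac p\tau I\Bigr)x,
\qquad
\bar c=-\frac{ps}{\tau(1+s)}\,x,
\qquad
c_i=\frac{\Phi_ir_i-\bar c}s.
$$

Then $\tau N^{-1}\sum_i\Phi_ir_i=s(\mathsf F(s)-pI)x=-psx$. It follows that the average of the $c_i$ is $\bar c$. Moreover,

$$
s(A_ix-c_i+\bar c)=s\Bigl(A_i-\frac p\tau I\Bigr)x-\Phi_ir_i=sr_i,
$$

so the definitions are consistent. Substituting into the mean update gives $x^+=(1+ps)x$ and $c_i^+=(1+ps)c_i$. This is the required eigenvector.

To prove the expansion in (7), let $\phi(a)=H^{-1}\sum_{h<H}(1-\gamma a)^h$. For $|a|\le L_0$,

$$
1-\phi(a)=\frac{\gamma(H-1)}2\,a\,\bigl(1+O(\tau L_0)\bigr),
\qquad
\frac a{\phi(a)}=a+\frac{\gamma(H-1)}2\,a^2\bigl(1+O(\tau L_0)\bigr).
$$

Apply these identities to the eigenvalues of each $A_i$, and use $\sum_iv^\top A_iv=0$.

Finally, invariance gives $\langle\nabla f_i(x),Gx\rangle=0$ near $x^\star$. Differentiating in $x$ yields $A_iGx^\star=-G^\top\nabla f_i(x^\star)$. Averaging over $i$ shows that $Gx^\star\in\ker A$, and averaging the squared norms gives (8). ∎
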